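# A Short Proof of the Regret Bound for Confidence-Budget Matching in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Efroni, Merlis, Saha and Mannor (2021) bounded the regret of episodic reinforcement learning when an adaptive adversary controls both the initial states and a budget of reward queries. We give a short proof of their main guarantee, for the same algorithm, with the same bonuses and query threshold. Adding a quadratic function of the optimistic value to the confidence width gives a potential whose recursion is deterministic and contains no variance. This removes the law of total variance and every comparison between empirical and true variances. The only probabilistic results we import are the empirical Bernstein inequality and Ville's inequality. The resulting bound has smaller constants, and saves a logarithmic factor in the leading term and in both budget terms.

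## 1. Introduction

In sequential budgeted learning, an agent sees a reward only if it asks for it, and the number of requests is limited. Efroni et al. (2021) introduced this model together with the confidence-budget matching (CBM) principle, under which a reward is requested when its confidence interval is wide relative to the current budget. Their results culminate in Theorem 5, which bounds the regret of the algorithm CBM-ULCVI by

$$
\tilde{\mathcal O}\Bigg(\sqrt{SAH^3T}+H^3S^2A+\sum_{t=1}^T\Bigg(\sqrt{\frac{|\mathcal L_R|H^2}{B(t)}}+\frac{SAH^2}{B(t)}\Bigg)\Bigg).
$$

Here $B(t)$ is the budget and $\mathcal L_R$ is the support of the reward.

Much of their proof concerns one term of the bonus: the variance of the optimistic value under the empirical transitions. The optimistic value is replaced by the optimal value, the empirical transitions by the true ones, and the optimal value by that of the played policy. The resulting variances are then summed using a further concentration argument and the law of total variance. This suggests a question:

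> *Can the empirical variance be summed without being converted into anything else?*

We show that it can. Rewards and bonuses are nonnegative, so the optimistic value $\bar V$ is a supermartingale *in the empirical model*, whatever the data are. Its one-step variance is therefore at most the expected increase of $(H-\bar V)^2$ in that model. Adding a small multiple of this square to the confidence width cancels the variance before any concentration inequality is used.

The other steps also become shorter. One estimate proves both optimism and pessimism, and the budget is checked by counting. The only sums over visit or query counts are harmonic sums. We use no lemma of Efroni et al., and we credit the earlier ideas we use in Section 4.

## 2. Preliminaries

**Episodic Reinforcement Learning.** There are $S$ states, $A$ actions and $H$ steps per episode. We assume $A\ge2$, since otherwise the regret is zero. Each of the $N=SAH$ triples $x=(s,a,h)$ has a next-state distribution $P$ and a reward distribution on $[0,1]$ with mean $r$. Every next state and every observed reward is a fresh draw from the distribution of its triple.

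In episode $t$ the agent follows a policy $\pi_t$ from the state $s_{t,1}$ and visits the triples $x_{t,h}=(s_{t,h},a_{t,h},h)$. Let $V^\pi_h$ be the value of a policy $\pi$ and $V_h^*$ the optimal value, both zero at $h=H+1$. The regret is

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big(V_1^*(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big).
$$

**Sequential Budgeted Learning.** After seeing the trajectory and the budget $B(t)>0$, the agent may request the rewards of visited triples. A request is refused if it would bring the total number of observed rewards above $B(t)$. We set $q_{t,h}=1$ if the reward of $x_{t,h}$ is observed, and $q_{t,h}=0$ otherwise.

An adaptive adversary chooses the initial states and the non-decreasing budgets. It may choose $B(t)$ after seeing the trajectory of episode $t$. The agent knows a number $K\ge|\mathcal L_R|$, where $\mathcal L_R$ is the set of triples with $r>0$.

**General Notations.** Fix $\delta\in(0,1)$ and put

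$$
L_t=\log\frac{16S^2AHt^2(t+1)}{\delta}\ \ge\ 3+\log t,\qquad \ell(B)=1+\log(1+B),\qquad \rho=1+\frac1{8H}.
$$

The following quantities depend on an episode $t$ and a triple $x$, and are computed from episodes $1,\dots,t-1$.

- $n$ is the number of visits and $m$ is the number of observed rewards, each replaced by $1$ if it is zero. We write $\epsilon=L_t/n$.
- $\bar P$ is the empirical next-state distribution and $\bar r$ is the empirical mean reward. Each is zero when it has no samples.
- $\hat v$ is the unbiased sample variance of the observed rewards, or zero if there are fewer than two. Thus $\hat v\le1/2$, and $\hat v=0$ outside $\mathcal L_R$.

For a function $f$ on states, let $Pf=\sum_{s'}P(s')f(s')$ and $\sigma(f)=\sqrt{\bar P(f-\bar Pf)^2}$. The map $\sigma$ is a seminorm, and $\sigma(f)^2\le\bar Pf^2$. We suppress $t$ and $x$ when they are fixed. In sums over $t$ and $h$, all these quantities are evaluated at episode $t$ and triple $x_{t,h}$.

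## 3. A Potential for Confidence-Budget Matching

### 3.1 The Algorithm and Its Guarantee

CBM-ULCVI maintains upper and lower values $\bar V_h$ and $\underline V_h$, with width $W_h=\bar V_h-\underline V_h$. Its bonuses and query threshold are

$$
b^r=\sqrt{\frac{2\hat vL_t}{m}}+\frac{5L_t}{m},\qquad
b^p=\sqrt{2\epsilon}\,\sigma(\bar V_{h+1})+44H^2S\epsilon+\frac{\bar PW_{h+1}}{16H},
$$

$$
\theta_t=L_t\Bigg(6\sqrt{\frac K{B(t)}}+\frac{4N\ell(B(t))}{B(t)}\Bigg).
$$

> **Algorithm 1: CBM-ULCVI (Efroni et al., 2021).** In each episode $t$:
>
> 1. Set $\bar V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$ and all $s,a$, compute
> $$\bar Q_h(s,a)=\bar r+b^r+b^p+\bar P\bar V_{h+1},\qquad \underline Q_h(s,a)=\bar r-b^r-b^p+\bar P\underline V_{h+1}.$$
> Choose $\pi_{t,h}(s)\in\arg\max_a\bar Q_h(s,a)$ and set
> $$\bar V_h(s)=\min\{\bar Q_h(s,\pi_{t,h}(s)),\,H-h+1\},\qquad \underline V_h(s)=\max\{\underline Q_h(s,\pi_{t,h}(s)),\,0\}.$$
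> 2. Play $\pi_t$, and observe the trajectory and $B(t)$.
> 3. Request the reward of every visited triple with $2b^r\ge\theta_t$.

**Theorem 1 (Regret of CBM-ULCVI).** *Against any adaptive adversary, with probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$
\mathrm{Reg}(T)\le 11L_T\sqrt{SAH^3T}+200L_T^2H^3S^2A+L_T\sum_{t=1}^T\Bigg(9\sqrt{\frac{KH^2}{B(t)}}+\frac{6SAH^2\ell(B(t))}{B(t)}\Bigg).
$$

*Moreover, no request is refused in an episode with $B(t)\ge100$.*

Taking $K=|\mathcal L_R|$ gives Theorem 5 of Efroni et al., including the explicit form in their Appendix F. That form has $45L_T^2$ in place of each of $11L_T$, $9L_T$ and $6L_T$, and $2904$ in place of $200$.

**Remark 1 (Very Small Budgets).** Efroni et al. state that their rule never asks for more than the budget. With the printed constants, this can fail for very small budgets (see Appendix A.4). We therefore keep track of refusals, which cost nothing in the bound. The same proof gives the same regret bound if all requests are granted.

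### 3.2 Cancelling the Variance

At every triple $(s,\pi_{t,h}(s),h)$, and for any data,

$$
0\le\underline V_h(s)\le\bar r+\bar P\bar V_{h+1}\le\bar V_h(s)\le H-h+1. \tag{1}
$$

This follows by backward induction. If $0\le\underline V_{h+1}\le\bar V_{h+1}\le H-h$, then the bonuses are nonnegative. Hence the middle term lies both between $\underline Q_h$ and $\bar Q_h$ and in $[0,H-h+1]$.

For deterministic numbers $\lambda_t\in(0,1]$, used only in the analysis, define

$$
\Phi_{t,h}=W_h+\frac{\lambda_t}{H}\big(H-\bar V_h\big)^2.
$$

The first term is at most $\bar V_h$ and the second is at most $H-\bar V_h$. Therefore

$$
0\le W_h\le\Phi_{t,h}\le H,\qquad \Phi_{t,H+1}=\lambda_tH. \tag{2}
$$

**Lemma 1 (Deterministic Recursion).** *For any data, at every triple $(s,\pi_{t,h}(s),h)$,*

$$
\Phi_{t,h}(s)\le\min\{2b^r,H\}+\Big(88H^2S+\frac{2H}{\lambda_t}\Big)\epsilon+\rho\,\bar P\Phi_{t,h+1}.
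$$

*Proof.* If $2b^r\ge H$ or the triple has never been visited, the right side is at least $H$, and (2) gives the claim. So assume that $2b^r<H$ and that $\bar P$ is a probability distribution.

Let $G_h=H-\bar V_h$. By (1), $0\le G_h(s)\le\bar PG_{h+1}$, so

$$
\sigma(\bar V_{h+1})^2=\bar PG_{h+1}^2-(\bar PG_{h+1})^2\le\bar PG_{h+1}^2-G_h(s)^2.
$$

Truncation only decreases the width, so $W_h(s)\le\bar Q_h-\underline Q_h$. Using $2\sqrt{2\epsilon}\,\sigma\le\lambda_t\sigma^2/H+2H\epsilon/\lambda_t$, we get

$$
\begin{aligned}
W_h(s)&\le2b^r+88H^2S\epsilon+2\sqrt{2\epsilon}\,\sigma(\bar V_{h+1})+\rho\,\bar PW_{h+1}\\
&\le2b^r+\Big(88H^2S+\frac{2H}{\lambda_t}\Big)\epsilon+\frac{\lambda_t}{H}\big(\bar PG_{h+1}^2-G_h(s)^2\big)+\rho\,\bar PW_{h+1}.
\end{aligned}
$$

Move $\lambda_tG_h(s)^2/H$ to the left and use $\rho\ge1$. ∎

Appendix A completes the proof of Theorem 1. We outline it here.

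*Proof sketch.* With high probability, the regret of an episode is at most $W_1\le\Phi_{t,1}$. Replacing $\bar P\Phi$ by $P\Phi$, and then by the realized next value, costs two more factors of $\rho$ per step, plus lower-order terms. Since $\rho^{3H}\le3/2$, we can unroll Lemma 1.

The terminal potentials contribute $H\sum_t\lambda_t$. The terms $2H\epsilon/\lambda_t$ form one harmonic sum per triple. The choice $\lambda_t\approx\sqrt{N/t}$ balances these two contributions at $H\sqrt{NT}=\sqrt{SAH^3T}$. Finally, a step whose reward is unobserved has $\min\{2b^r,H\}\le\theta_t$, which gives the budget terms.

## 4. Related Work

**Confidence-Budget Matching (Efroni et al., 2021).** The model, the algorithm and the regret rate are theirs, as is the separation of queried from unqueried steps. Their proof is the only one of this theorem that we know. It uses six families of good events, obtained from four concentration inequalities, and separate lemmas for variance differences, cumulative transition bonuses and cumulative variances. Lemma 1 removes the need for those lemmas, and no variance under the true transitions appears in our argument. They also observe that for multi-armed bandits CBM amounts to a quota for each arm. Our budget argument applies this observation to their variance-dependent rule.

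**Optimistic Value Iteration (Azar et al., 2017; Dann et al., 2019; Zanette and Brunskill, 2019).** We take from Azar et al. the recursion with growth factor $1+\mathcal O(1/H)$ and the coordinatewise bound on the transition error. The other two works use paired upper and lower values and the triangle inequality for standard deviations. Lemma 3 is a compact form of their argument. Ménard et al. (2021) also bound suboptimality by a recursion in the empirical model.

**Telescoping Variances (Zhang et al., 2021; Lee and Oh, 2025; Zhou et al., 2026).** Bounding a variance by a difference of squares is an established device. Zhang et al. apply it to optimistic values under the true transitions, and control the resulting errors by a recursion over higher moments. Zhou et al. also use potentials of the value function and bound total variances under the true transitions.

The closest technique is that of Lee and Oh. They separate the variance from $1/n$ with a free parameter and absorb it into a quadratic function of the value. We borrow both ideas. Their algorithm uses a bonus without variances and observes all rewards, so their result does not cover CBM-ULCVI.

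What we add is the use of these devices on the algorithm's own upper value, under its own empirical transitions, inside a single potential with the width. There the required supermartingale inequality is (1), which holds exactly. It creates no error terms and needs no additional good event.

**Sharper Unbudgeted Rates (Zamir et al., 2026).** With a different bonus and known rewards, Zamir et al. remove all logarithms from the leading term of the expected regret. We keep the algorithm fixed and do not aim for optimal logarithmic factors.

## 5. Summary and Discussion

The regret bound of CBM-ULCVI follows from one deterministic recursion, two good events and a count of queries. We close with two limitations.

**The lower-order term.** The bonus itself contains $44H^2S\epsilon$, and summing it produces the term $H^3S^2A$. Reducing that term by our argument would require a smaller bonus.

**Unknown sparsity.** The assumption $K\ge|\mathcal L_R|$ is used only in Lemma 5, to show that requests are affordable. Efroni et al. ask whether one can adapt to an unknown $|\mathcal L_R|$. We do not settle this, but a new query rule would only need a replacement for that lemma.

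## References

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

Dann, C., Li, L., Wei, W., and Brunskill, E. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

Efroni, Y., Merlis, N., Saha, A., and Mannor, S. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021. arXiv:2102.03400.

Lee, H. and Oh, M. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025. arXiv:2503.00810.

Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009. arXiv:0907.3740.

Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

Ville, J. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

Zamir, G., Boone, V., Zurek, M., and Chen, Y. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

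Zanette, A. and Brunskill, E. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A. Analysis of CBM-ULCVI

### A.1 The First Good Event

**Lemma 2 (Concentration).** *There is an event $\mathbb G_1$ of probability at least $1-3\delta/4$ on which, for every episode and every triple $(s,a,h)$,*

$$
|\bar r-r|\le b^r,\qquad |(\bar P-P)f|\le\sqrt{2\epsilon}\,\sigma(f)+6\epsilon, \tag{3}
$$

*where $f$ is $V^*_{h+1}/H$ or the indicator of any one state.*

*Proof.* Each inequality is trivial with fewer than two samples. We may generate the observations of each triple by reading, in order, from an i.i.d. list of rewards and an i.i.d. list of next states.

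For each $t$, each triple and each sample size $2\le k\le t$, apply Theorem 2 with $L=L_t$ to the rewards and to the $S+1$ functions $f$. The total failure probability is at most

$$
\sum_{t\ge1}N(S+2)\,t\cdot4e^{-L_t}=\frac{S+2}{4S}\sum_{t\ge1}\frac{\delta}{t(t+1)}\le\frac{3\delta}4.
$$

Since $7/(3(k-1))\le5/k$, taking $k=m$ gives the reward bound. For $k=n$, the unbiased sample variance $v$ of $f$ satisfies $v=\sigma(f)^2+v/n\le\sigma(f)^2+1/(2n)$. Hence $\sqrt{2\epsilon v}\le\sqrt{2\epsilon}\,\sigma(f)+\epsilon$, which gives the second bound. ∎

For a function $g$ with values in $[0,H]$, define

$$
\Delta(g)=\frac{\bar Pg}{32H}+22H^2S\epsilon,\qquad\text{so that}\qquad b^p=\sqrt{2\epsilon}\,\sigma(\bar V_{h+1})+2\Delta(W_{h+1}).
$$

From $g^2\le Hg$ and $\sqrt{uw}\le u/(32H)+8Hw$, with $u=\bar Pg$ and $w=2SH\epsilon$, we get

$$
\sqrt{2S\epsilon\,\bar Pg^2}+6SH\epsilon\le\Delta(g). \tag{4}
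$$

On $\mathbb G_1$, apply (3) to the indicators, and then Cauchy–Schwarz and (4). For every such $g$, including data-dependent ones,

$$
|(\bar P-P)g|\le\sum_{s'}\Big(\sqrt{2\epsilon\bar P(s')}+6\epsilon\Big)g(s')\le\Delta(g). \tag{5}
$$

### A.2 Optimism and Pessimism

**Lemma 3 (The Values Are Bracketed).** *On $\mathbb G_1$, in every episode $t$ and for every $h$,*

$$
\underline V_h\le V_h^{\pi_t}\le V_h^*\le\bar V_h.
$$

*Proof.* The claim holds at $H+1$. Assume it at $h+1$, and omit that subscript. Fix a triple at step $h$ and let $f\in\{V^{\pi_t},V^*\}$. Both $V^*-f$ and $\bar V-V^*$ lie between $0$ and $W$. Therefore

$$
\begin{aligned}
|(\bar P-P)f|&\le\sqrt{2\epsilon}\,\sigma(V^*)+6H\epsilon+\Delta(W)&&\text{by (3), and (5) for }V^*-f\\
&\le\sqrt{2\epsilon}\,\sigma(\bar V)+\sqrt{2\epsilon\,\bar PW^2}+6H\epsilon+\Delta(W)&&\text{as }\sigma\text{ is a seminorm}\\
&\le\sqrt{2\epsilon}\,\sigma(\bar V)+2\Delta(W)=b^p&&\text{by (4).}
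\end{aligned}
$$

Together with $|\bar r-r|\le b^r$ and $\underline V\le f\le\bar V$, this gives

$$
\underline Q_h(s,a)\le r+Pf\le\bar Q_h(s,a).
$$

Use the left inequality with $f=V^{\pi_t}$ and $a=\pi_{t,h}(s)$. Use the right one with $f=V^*$ and maximize over $a$. Truncation preserves both bounds, because true values at step $h$ lie in $[0,H-h+1]$. ∎

### A.3 The Second Good Event

**Lemma 4 (From Expected to Realized Potentials).** *There is an event $\mathbb G_2$ of probability at least $1-\delta/4$ on which, for all $h\le H$ and $T\ge1$,*

$$
\sum_{t=1}^TP\Phi_{t,h+1}\le\rho\Bigg(\sum_{t=1}^T\Phi_{t,h+1}(s_{t,h+1})+8H^2L_T\Bigg).
$$

*Proof.* Fix $h$, let $\eta=1/(8H)$, and put $Y_t=\Phi_{t,h+1}(s_{t,h+1})/H\in[0,1]$. The function $\Phi_{t,h+1}$ is determined before episode $t$. So the mean of $Y_t$, given everything that precedes the draw of $s_{t,h+1}$, is $\mu_t=P\Phi_{t,h+1}/H$.

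Convexity and $e^{-\eta}\le1/\rho$ give $e^{-\eta y}\le1-\eta y/\rho$ for $y\in[0,1]$. The conditional mean of $e^{-\eta Y_t}$ is therefore at most $e^{-\eta\mu_t/\rho}$. It follows that

$$
\exp\Big(\eta\sum_{t\le T}(\mu_t/\rho-Y_t)\Big)
$$

is a nonnegative supermartingale starting at $1$. By Theorem 3, it stays below $4H/\delta$ for all $T$ with probability at least $1-\delta/(4H)$. Take logarithms, use $\log(4H/\delta)\le L_T$, and take a union bound over $h$. ∎

### A.4 The Budget Constraint

**Lemma 5 (Query Quotas).** *Almost surely, no request is refused when $B(t)\ge100$, and every step with $q_{t,h}=0$ satisfies $\min\{2b^r,H\}\le\theta_t$.*

*Proof.* Suppose $B=B(t)\ge100$, so that $\ell=\ell(B)>5.6$. Consider a request at a triple $x$ in an episode $k\le t$. We have $\hat v\le\frac12\mathbf 1\{x\in\mathcal L_R\}$ and $L_k\ge3$. Also, $\theta_k/L_k$ is non-increasing in $k$, because the budget is non-decreasing and $\ell(u)/u$ is decreasing. Hence

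$$
\frac{2\cdot\mathbf 1\{x\in\mathcal L_R\}}{\sqrt{3m}}+\frac{10}m\ \ge\ \frac{2b^r}{L_k}\ \ge\ \frac{\theta_k}{L_k}\ \ge\ 6\sqrt{\frac KB}+\frac{4N\ell}B.
$$

So either $m\le5B/(2N\ell)$, or $x\in\mathcal L_R$ and $m\le B/(27K)$. Granting the request brings the number of observed rewards of $x$ to at most $2m$. Summing over triples, the total after granting all requests of episode $t$ is at most

$$
\frac{5B}{\ell}+\frac{2B}{27}<B.
$$

This proves the first claim.

Now let $q_{t,h}=0$. If no request was made, then $2b^r<\theta_t$. If a request was refused, then $B(t)<100$. In that case $N\ge2H$ and $L_t\ge3$ give $\theta_t\ge4NL_t\,\ell(100)/100\ge H$. ∎

**Remark 2.** Some lower bound on $B(t)$ is needed in the first claim. Take $S=H=K=|\mathcal L_R|=1$, $A=2$ and $B(t)\equiv3$, so that $\theta_t<9.9L_t$. An action played at most once has $2b^r=10L_t$, and it has a larger $\bar Q$ than an action played and queried twice. The first four episodes therefore make four requests. The discrepancy comes from Appendix E.4 of Efroni et al., which uses $2/m$ where the definition of the bonus gives $10/m$.

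### A.5 Proof of Theorem 1

The statement about refusals is part of Lemma 5. For the regret, choose

$$
\lambda_t=\min\big\{1,\,L_t\sqrt{N/t}\big\}.
$$

Work on $\mathbb G_1\cap\mathbb G_2$, which has probability at least $1-\delta$. Fix any $T$, and write $L=L_T$ and $X_h=\sum_{t\le T}\Phi_{t,h}(s_{t,h})$. By Lemma 3 and (2), $\mathrm{Reg}(T)\le X_1$.

**Unrolling the recursion.** Apply (5) to $g=\Phi_{t,h+1}$. Since $(1-\frac1{32H})^{-1}\le\rho$, rearranging gives

$$
\bar P\Phi_{t,h+1}\le\rho\big(P\Phi_{t,h+1}+22H^2S\epsilon\big).
$$

Lemma 1 then yields $\Phi_{t,h}(s_{t,h})\le\rho^2(c_{t,h}+P\Phi_{t,h+1})$, where

$$
c_{t,h}=\min\{2b^r,H\}+\Big(110H^2S+\frac{2H}{\lambda_t}\Big)\frac{L_t}n.
$$

Summing over $t$ and applying Lemma 4 gives $X_h\le\rho^3\big(X_{h+1}+8H^2L+\sum_tc_{t,h}\big)$. We have $X_{H+1}=H\sum_t\lambda_t$ and $\rho^{3H}\le e^{3/8}<3/2$. Thus

$$
\mathrm{Reg}(T)\le\frac32\Big(H\sum_t\lambda_t+8H^3L+\sum_{t,h}c_{t,h}\Big). \tag{6}
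$$

**Summing the costs.** Since $\hat v\le1/2$,

$$
2b^r\le2\sqrt{\frac{L_t}m}+\frac{10L_t}m\le\lambda_t+\Big(10+\frac1{\lambda_t}\Big)\frac{L_t}m.
$$

Use this when $q_{t,h}=1$, and Lemma 5 when $q_{t,h}=0$. In both cases,

$$
c_{t,h}\le\theta_t+\lambda_t+\Big(10L_t+\frac{L_t}{\lambda_t}\Big)\frac{q_{t,h}}m+\Big(110H^2SL_t+\frac{2HL_t}{\lambda_t}\Big)\frac1n.
$$

A triple is visited at most once per episode. Along its visits, $n$ takes the values $1,1,2,3,\dots$, and so does $m$ along its granted requests. Hence $\sum_{t,h}1/n$ and $\sum_{t,h}q_{t,h}/m$ are each at most $N(2+\log T)\le NL$. Also $L_t/\lambda_t\le L+\sqrt{T/N}$. Therefore

$$
\sum_{t,h}c_{t,h}\le H\sum_t(\theta_t+\lambda_t)+NL\Big(120H^2SL+3H\big(L+\sqrt{T/N}\big)\Big).
$$

**Combining the bounds.** Substitute this into (6) and use $\sum_t\lambda_t\le2L\sqrt{NT}$. Both $H^3L$ and $HNL^2$ are at most $H^2SNL^2$, so

$$
\mathrm{Reg}(T)\le\frac32\Big(7HL\sqrt{NT}+131H^2SNL^2+H\sum_{t=1}^T\theta_t\Big).
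$$

Inserting $N=SAH$ and the definition of $\theta_t$, and using $L_t\le L$, proves the theorem. ∎

## B. Useful Existing Results

**Theorem 2 (Empirical Bernstein Inequality; Maurer and Pontil, 2009, Theorem 4, applied to $Z$ and $1-Z$).** *Let $Z_1,\dots,Z_k$, with $k\ge2$, be i.i.d. with values in $[0,1]$. Let $v=\frac1{k(k-1)}\sum_{i<j}(Z_i-Z_j)^2$ be their unbiased sample variance. For every $L>0$, with probability at least $1-4e^{-L}$,*

$$
\Bigg|\frac1k\sum_{i=1}^kZ_i-\mathbb EZ_1\Bigg|\le\sqrt{\frac{2vL}k}+\frac{7L}{3(k-1)}.
$$

**Theorem 3 (Ville, 1939).** *If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\exists t:M_t\ge u)\le1/u$ for every $u>0$.*
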